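\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Optimal Auction Theorem for Flexible Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the auction of Navabi and Nayyar, in which each consumer wants one good from a privately known member of a nested family of sets and has a private valuation for it. Types are independent with positive densities on bounded intervals, flexibility cannot be overstated, and goods are assigned only within reported sets. Under a hazard rate condition and a sign condition, Navabi and Nayyar showed that maximizing total virtual valuation yields a revenue-maximizing Bayesian incentive compatible and individually rational auction. We give a short, self-contained proof that uses neither the envelope theorem nor a characterization of incentive compatible mechanisms. One misreport, averaged over the prior, bounds the revenue of every competing mechanism. The proposed auction is a price list that meets this bound. In place of the two original conditions, we need only that virtual valuations increase strictly with valuation and weakly with flexibility. We also verify the threshold form of the auction.
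\end{abstract}

\begin{IEEEkeywords}
Optimal auction, nested flexibility, virtual valuation, dominant strategy.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A seller of scarce resources often faces buyers who differ both in what they will pay and in what they can use. When the buyers alone know these things, they may misstate either one. To show that an auction is optimal for such a seller, one must check that no misstatement is profitable, and that no other incentive compatible and individually rational auction earns more.

Navabi and Nayyar \cite{NN16} solved this problem for \emph{flexible consumers}. Such a consumer wants a single good, and any good in its flexibility set will do. The possible flexibility sets form a chain,
\begin{equation}\label{eq:nested}
\mathcal{B}_1\subset\mathcal{B}_2\subset\cdots\subset\mathcal{B}_k .
\end{equation}
For instance, $\mathcal{B}_l$ may consist of the units of energy that can be delivered by deadline $l$. Types are independent, consumers cannot overstate their flexibility, and reported sets are respected. Under further conditions on the type distributions, the main theorem \cite[Theorem 1]{NN16} says that it is optimal to maximize total virtual valuation and to charge payments given by an integral formula.

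In this paper, we derive that theorem from two observations.
\begin{enumerate}
\item Raise a consumer's valuation until the probability of a higher valuation has shrunk by the factor $1-\varepsilon$. Its expected utility grows by a factor of at most $1/(1-\varepsilon)$, simply because utility is non-negative. On the other hand, the consumer can keep its old report, so it gains at least the rise in valuation whenever that report wins. Comparing these two estimates gives the virtual valuation bound on revenue.
\item In the proposed auction, the other consumers' reports fix one price for each flexibility level, and more flexibility never costs more. Truthfulness, individual rationality and equality in the revenue bound can be read off this price list.
\end{enumerate}

\subsection{Comparison with Prior Literature}
The relevant work can be grouped by the part of the argument that it concerns.

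\emph{1. Auctions for flexible consumers:} The proof in \cite{NN16} rests on five lemmas. They reduce two-dimensional misreports to one-dimensional ones, characterize truthfulness in valuation through the envelope theorem, reduce individual rationality to the lowest valuation, give a sufficient condition for truthfulness in flexibility, and rewrite the revenue. A case analysis then shows that the allocation is monotone in flexibility. The extensions to costly supply \cite{NN17} and dynamic markets \cite{NN20} build on the same characterization. We use none of these lemmas. We also dispense with two hypotheses of \cite{NN16}: strict ordering of hazard rates across flexibility levels, and negativity of the lowest virtual valuation.

\emph{2. Critical prices:} The closest earlier proof that we know is that of Abhishek and Hajek \cite{AH10} for single-minded buyers. They first solve the problem with public bundles, using a characterization of implementable allocations in the style of Myerson \cite{Mye81}. They then show that misreporting the bundle cannot lower a winner's critical price \cite[Proposition 5]{AH10}. Our second observation adapts this last step, and the idea is not new. Such price comparisons appear in \cite{LOS02}, and the quantity that sets the price is Clarke's externality \cite{Cla71}, measured in virtual valuations. Related monotonicity conditions on two-dimensional types are used in \cite{MV09,PV13}. What we save relative to the route of \cite{AH10} is the characterization step.

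\emph{3. The revenue bound:} The inequality in our first observation is Myerson's \cite{Mye81}. Its usual proof shows that interim allocations are monotone, expresses utility as their integral, and then integrates by parts or interchanges integrals. See \cite{BHM26} for a recent treatment by the envelope theorem in quantile space, and \cite{AFHH13} for a derivation through auxiliary single-agent problems. Our proof applies one incentive constraint, takes an expectation and passes to a limit. It establishes no structural property of the competing mechanism.

We have not seen the argument in this form, but its ingredients have precedents. Quantiles and marginal revenue come from Bulow and Roberts \cite{BR89}. Bounding revenue by a weighted sum of downward incentive constraints is the duality method of \cite{MV09,CDW16}. In the coordinate $-\log(1-F)$, our perturbation is a constant shift of an exponential variable. Exponential signals and local downward constraints play a similar role in the work of Brooks and Du \cite{BD21} on common values.

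\emph{4. Computing the allocation:} With nested sets, the allocation problem is the classical one of scheduling unit jobs with deadlines \cite[Section 16.5]{CLRS09}. A threshold procedure for it is given in \cite[Section V]{NN16}, with an intuitive explanation of its optimality. We supply a proof by counting, in the spirit of Gale \cite{Gal68}. The main theorem does not depend on this part.

\subsection{Organization}
Section \ref{sec:model} sets out the model. Section \ref{sec:bound} states the revenue bound, and Section \ref{sec:main} states the price lemma and the main theorem. Section \ref{sec:thr} treats thresholds and Section \ref{sec:concl} concludes. Appendices \ref{app:bound}--\ref{app:main} contain the whole proof of the main theorem.

\subsection{Notations}
We write $y^+=\max(y,0)$. The $i$th row of a matrix $\mathbf{A}$ is $\mathbf{A}_i$, and the superscript $T$ denotes transposition. The subscript $-i$ refers to all consumers except $i$, and $\E_{-i}$ averages over their types. A maximum over the empty set is $-\infty$.

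\section{Problem Formulation}\label{sec:model}
The model is that of \cite{NN16}. There are $N$ consumers and $M$ goods, and \eqref{eq:nested} is a chain of sets of goods. Consumer $i$ privately knows its type $(\theta_i,b_i)$. Here $\theta_i\in\Theta_i=[\theta_i^{\min},\theta_i^{\max}]\subset[0,\infty)$ is its valuation for one good from $\mathcal{B}_{b_i}$, and $b_i\in\{1,\ldots,k\}$ is its flexibility level. Types are independent across consumers. Given $b_i=c$, the valuation has a strictly positive density $f_i(\cdot|c)$ on $\Theta_i$, with distribution function $F_i(\cdot|c)$. The \emph{virtual valuation} is
\begin{equation}\label{eq:w}
w_i(s,c):=s-\frac{1-F_i(s|c)}{f_i(s|c)} .
\end{equation}
It is integrable under the prior, since $w_i(s,c)f_i(s|c)=sf_i(s|c)-(1-F_i(s|c))$.

Let $\mathcal{S}$ be the set of $N\times M$ binary matrices with at most one $1$ in each row and each column. A $1$ in position $(i,j)$ assigns good $j$ to consumer $i$. Let $a(c)$ be the indicator row vector of $\mathcal{B}_c$. A matrix $\mathbf{A}\in\mathcal{S}$ \emph{serves} consumer $i$ at level $c$ if $a(c)\mathbf{A}_i^T=1$.

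\subsection{The Mechanism}
A mechanism $(q,t)$ maps profiles of reported valuations $r$ and levels $c$ to an allocation $q(r,c)\in\mathcal{S}$ and payments $t(r,c)\in\mathbb{R}^N$. As usual, these maps are measurable, and the interim and ex ante expected payments are finite. If its type is $(\theta_i,b_i)$, consumer $i$ obtains the utility
\begin{equation}\label{eq:u}
\theta_i\,a(b_i)\,q_i^T(r,c)-t_i(r,c).
\end{equation}
We write $x_i(r,c):=a(c_i)\,q_i^T(r,c)$ for the indicator that $i$ is served at its reported level.

\subsection{Incentive Compatibility and Individual Rationality}
Suppose that everyone except $i$ is truthful, and average \eqref{eq:u} over their types. The mechanism is \emph{Bayesian incentive compatible} (BIC) if, for every $i$ and every type of $i$, the truth maximizes this average among the available reports. It is \emph{individually rational} (IR) if the average is always non-negative at the truth. The seller seeks the largest expected revenue $\E\sum_i t_i(\theta,b)$ among BIC and IR mechanisms.

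\subsection{Key Assumptions}
The first two assumptions are those of \cite{NN16}.

\begin{assum}\label{as:respect}
A consumer that reports level $c_i$ is never assigned a good outside $\mathcal{B}_{c_i}$.
\end{assum}

\begin{assum}\label{as:under}
A consumer of level $b_i$ can report only levels $c_i\le b_i$.
\end{assum}

Together they ensure that any assigned good is acceptable to its recipient. Hence \eqref{eq:u} equals
\begin{equation}\label{eq:u2}
\theta_i\,x_i(r,c)-t_i(r,c).
\end{equation}

\begin{assum}\label{as:mono}
Each $w_i(s,c)$ is strictly increasing in $s$ and non-decreasing in $c$.
\end{assum}

\begin{remark}\label{rem:weaker}
Assumption 3 of \cite{NN16} makes the hazard rate $f_i(s|c)/(1-F_i(s|c))$ non-decreasing in both $s$ and $c$. By \eqref{eq:w}, this implies our Assumption \ref{as:mono}. That paper also requires the hazard rate to increase strictly in $c$, and its Assumption 4 requires $w_i(\theta_i^{\min},c)<0$. We need neither. The strictness requirement excludes valuations that are independent of flexibility when $k\ge2$, whereas Assumption \ref{as:mono} allows them.
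\end{remark}

\section{A Revenue Bound for BIC and IR Mechanisms}\label{sec:bound}
We need just one fact about competing mechanisms. It does not depend on Assumption \ref{as:mono}.

\begin{lemma}\label{lem:bound}
In the model of Section \ref{sec:model}, every BIC and IR mechanism satisfies, for each $i$,
\begin{equation}\label{eq:bound}
\E\,t_i(\theta,b)\le\E\big[w_i(\theta_i,b_i)\,x_i(\theta,b)\big].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:bound}.
\end{proof}

To illustrate, let the valuation be uniform on $[0,1]$. The proof considers a consumer with valuation $s+\varepsilon(1-s)$ who reports $s$. The size of this misreport, divided by $\varepsilon$, is $1-s$. This is exactly the term subtracted in \eqref{eq:w}.

\section{Revenue Maximizing Mechanism}\label{sec:main}
Let $q^*$ be any allocation rule that obeys Assumption \ref{as:respect} and satisfies
\begin{equation}\label{eq:q}
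q^*(\theta,b)\in\argmax_{\mathbf{A}\in\mathcal{S}}\ \sum_{i=1}^N w_i(\theta_i,b_i)\,a(b_i)\mathbf{A}_i^T .
\end{equation}
Such rules exist, because deleting assignments outside the reported sets leaves the objective unchanged. Ties may be broken in any measurable way. With $x_i^*(\theta,b):=a(b_i)\,q_i^{*T}(\theta,b)$, set
\begin{equation}\label{eq:t}
t_i^*(\theta,b):=\theta_i\,x_i^*(\theta,b)-\int_{\theta_i^{\min}}^{\theta_i}x_i^*(s,\theta_{-i},b)\,ds .
\end{equation}
This is the mechanism of \cite[Theorem 1]{NN16}. To a single consumer it looks like a price list.

\begin{lemma}\label{lem:price}
Let Assumption \ref{as:mono} hold, and fix the reports of all consumers except $i$. There are prices $p(1)\ge\cdots\ge p(k)$ in $\Theta_i$ such that, whenever $i$ reports $(s,c)$,
\begin{equation}\label{eq:price}
x_i^*=\begin{cases}1&\text{if } s>p(c),\\ 0&\text{if } s<p(c),\end{cases}
\qquad t_i^*=p(c)\,x_i^* .
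\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:price}.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:respect}--\ref{as:mono}, $(q^*,t^*)$ is BIC and IR, and it maximizes expected revenue among all BIC and IR mechanisms. Moreover, whatever the others report, the truth is a best available report for each consumer and gives it non-negative utility.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

By Remark \ref{rem:weaker}, Theorem \ref{thm:main} contains \cite[Theorem 1]{NN16}.

\section{The Mechanism in Threshold Form}\label{sec:thr}

\subsection{Optimal Allocation}
Fix a type profile and call $w_i(\theta_i,b_i)$ the \emph{weight} of consumer $i$. Number the goods so that each $\mathcal{B}_l$ is an initial segment. Start with $\mathcal{N}_0=\emptyset$, and do the following in rounds $l=1,\ldots,k$.
\begin{enumerate}
\item Form a pool $\mathcal{L}_l$ from $\mathcal{N}_{l-1}$ and the level-$l$ consumers of positive weight.
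\item Discard the $(|\mathcal{L}_l|-|\mathcal{B}_l|)^+$ lightest members of the pool, breaking ties by index. The rest form $\mathcal{N}_l$.
\item Let $w_l^{thr}$ be the largest weight discarded in this round, or $0$ if nobody is discarded.
\end{enumerate}
Finally, hand out goods $1,2,\ldots$ to the members of $\mathcal{N}_k$ in order of increasing level. Apart from the treatment of ties, this is \cite[Algorithm 1]{NN16}.

\begin{lemma}\label{lem:alg}
For arbitrary real weights, this procedure obeys Assumption \ref{as:respect} and maximizes the total weight of the served consumers. In particular, it defines a rule $q^*$ satisfying \eqref{eq:q}.
\end{lemma}
\begin{proof}
See Appendix \ref{app:alg}.
\end{proof}

\subsection{Payment Functions}
Here and in the appendices, the infimum of an empty subset of $\Theta_i$ is $\theta_i^{\max}$.

\begin{lemma}\label{lem:pay}
Let Assumption \ref{as:mono} hold and let $q^*$ be given by the procedure. Under \eqref{eq:t}, unserved consumers pay nothing, and a served consumer $i$ of level $c$ pays
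\begin{equation}\label{eq:pay}
\inf\Big\{s\in\Theta_i:\ w_i(s,c)>\max_{l\ge c}w_l^{thr}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:pay}.
\end{proof}

If the equation $w_i(s,c)=\max_{l\ge c}w_l^{thr}$ has a solution in $\Theta_i$, then \eqref{eq:pay} is that solution. This is the payment stated in \cite{NN16}.

\section{Conclusion}\label{sec:concl}
We proved the optimal auction theorem for flexible consumers under Assumptions \ref{as:respect}--\ref{as:mono} without characterizing incentive compatible mechanisms. One averaged misreport gave an upper bound on revenue, and a price list attained it. The price list favors flexible reports, so the argument does not cover consumers who can overstate their flexibility. It would be of interest to see whether the same two steps also shorten the analysis of the dynamic model in \cite{NN20}.

\appendices

\section{Proof of Lemma \ref{lem:bound}}\label{app:bound}
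Fix $i$ and condition throughout on $b_i=c$. Write $f=f_i(\cdot|c)$ and $G=1-F_i(\cdot|c)$, and let $S=\theta_i$. Let $X(s)=\E_{-i}\,x_i$ and $P(s)=\E_{-i}\,t_i$ when $i$ reports $(s,c)$ and the others are truthful. By IR, $U(s):=sX(s)-P(s)\ge0$.

The function $G$ decreases continuously and strictly from $1$ to $0$. For $0<\varepsilon<1$ we may therefore define $s_\varepsilon\ge s$ by
\[
G(s_\varepsilon)=(1-\varepsilon)\,G(s).
\]
Type $(s_\varepsilon,c)$ can report $(s,c)$, so BIC gives
\begin{equation}\label{eq:dev}
U(s_\varepsilon)\ge U(s)+(s_\varepsilon-s)\,X(s).
\end{equation}
The variable $G(S)$ is uniform on $[0,1]$, so $G(S_\varepsilon)$ is uniform on $[0,1-\varepsilon]$. Since $U\ge0$,
\begin{equation}\label{eq:avg}
\E\,U(S_\varepsilon)=\frac{1}{1-\varepsilon}\int_0^{1-\varepsilon}\!\!U(G^{-1}(u))\,du\le\frac{\E\,U(S)}{1-\varepsilon}.
\end{equation}
Take expectations in \eqref{eq:dev}, apply \eqref{eq:avg} and divide by $\varepsilon$:
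\[
\E\Big[\frac{S_\varepsilon-S}{\varepsilon}\,X(S)\Big]\le\frac{\E\,U(S)}{1-\varepsilon}.
\]
Almost every $s<\theta_i^{\max}$ has $G'(s)=-f(s)$. At such a point, as $\varepsilon\downarrow0$,
\[
\frac{s_\varepsilon-s}{\varepsilon}=G(s)\,\frac{s_\varepsilon-s}{G(s)-G(s_\varepsilon)}\longrightarrow\frac{G(s)}{f(s)} .
\]
The integrands are non-negative, so Fatou's lemma yields
\[
\E\Big[\frac{G(S)}{f(S)}\,X(S)\Big]\le\E\,U(S)=\E[SX(S)]-\E\,P(S).
\]
That is, $\E\,P(S)\le\E[w_i(S,c)X(S)]$. As types are independent, averaging over $c$ gives \eqref{eq:bound}. \hfill$\square$

\section{Proof of Lemma \ref{lem:price}}\label{app:price}
Let $W(\mathbf{A})$ be the sum in \eqref{eq:q} without its $i$th term, and define
\[
e(c):=\max_{\mathbf{A}\in\mathcal{S}}W(\mathbf{A})-\max_{\mathbf{A}\in\mathcal{S}:\ a(c)\mathbf{A}_i^T=1}W(\mathbf{A}).
\]
The first maximum can be attained without serving $i$, since erasing row $i$ does not change $W$. Hence, if $i$ enters \eqref{eq:q} with level $c$ and weight $y$,
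\begin{equation}\label{eq:ext}
\begin{aligned}
y>e(c)&\ \Longrightarrow\ \text{every maximizer serves } i,\\
y<e(c)&\ \Longrightarrow\ \text{no maximizer serves } i.
\end{aligned}
\end{equation}
Set
\begin{equation}\label{eq:p}
p(c):=\inf\{s\in\Theta_i:\ w_i(s,c)>e(c)\},
\end{equation}
with $\inf\emptyset=\theta_i^{\max}$. As $c$ grows, $e(c)$ cannot increase, by \eqref{eq:nested}, and $w_i(s,c)$ cannot decrease. So $p(c)$ is non-increasing.

Since $w_i(\cdot,c)$ is strictly increasing, $w_i(s,c)>e(c)$ for $s>p(c)$ and $w_i(s,c)<e(c)$ for $s<p(c)$. Thus \eqref{eq:ext} gives the first part of \eqref{eq:price}. At the report $(s,c)$, the integral in \eqref{eq:t} is therefore $(s-p(c))^+=(s-p(c))\,x_i^*$. This gives $t_i^*=p(c)\,x_i^*$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix the reports of the consumers other than $i$. By \eqref{eq:u2} and Lemma \ref{lem:price}, any report with level $c\le b_i$ gives consumer $i$ the utility
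\[
(\theta_i-p(c))\,x_i^*\le(\theta_i-p(b_i))^+ .
\]
The truthful report gives exactly the right-hand side, which is non-negative. This proves the last sentence of the theorem, and hence BIC and IR.

Now condition on $b_i$ and on the others' types. This fixes $p=p(b_i)$, and $\theta_i$ has density $f=f_i(\cdot|b_i)$. Put $G=1-F_i(\cdot|b_i)$. The absolutely continuous function $sG(s)$ vanishes at $\theta_i^{\max}$ and has derivative $-w_i(s,b_i)f(s)$ almost everywhere. Therefore
\[
p\,G(p)=\int_p^{\theta_i^{\max}}w_i(s,b_i)f(s)\,ds .
\]
By \eqref{eq:price}, the two sides are the conditional expectations of $t_i^*$ and $w_ix_i^*$. So, for any BIC and IR mechanism $(q,t)$,
\[
\E\sum_i t_i\le\E\sum_i w_ix_i\le\E\sum_i w_ix_i^*=\E\sum_i t_i^* ,
\]
where the first inequality is Lemma \ref{lem:bound} and the second is \eqref{eq:q}. \hfill$\square$

\section{Proof of Lemma \ref{lem:alg}}\label{app:alg}
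The members of $\mathcal{N}_k$ of level at most $l$ all belong to $\mathcal{N}_l$, so there are at most $|\mathcal{B}_l|$ of them. Each member of $\mathcal{N}_k$ thus receives a good from its own set.

Fix $z\ge0$ and count only consumers of weight greater than $z$. Let $d_l(z)$ be the number of level $l$, and $n_l(z)$ the number in $\mathcal{N}_l$. For any $\mathbf{A}\in\mathcal{S}$, let $g_l(z)$ be the number of level at most $l$ that $\mathbf{A}$ serves. Then $n_0=g_0=0$ and
\begin{align*}
n_l&=\min\{|\mathcal{B}_l|,\ n_{l-1}+d_l\},\\
g_l&\le\min\{|\mathcal{B}_l|,\ g_{l-1}+d_l\}.
\end{align*}
By induction, $g_k\le n_k$. The total weight served by $\mathbf{A}$ is at most $\int_0^\infty g_k(z)\,dz\le\int_0^\infty n_k(z)\,dz$, and the last integral is the total weight of $\mathcal{N}_k$. \hfill$\square$

\section{Proof of Lemma \ref{lem:pay}}\label{app:pay}
Unserved consumers pay nothing by \eqref{eq:price}. Let $i$ be served at level $c$, and put $z=\max_{l\ge c}w_l^{thr}\ge0$. By \eqref{eq:price} and \eqref{eq:p}, it suffices to show that $z=e(c)$. Rerun the procedure with the weight of $i$ changed to a real number $y$.

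If $y>z$, then $y$ is positive and exceeds every weight originally discarded in rounds $c,\ldots,k$. By induction on the rounds, the pools and discards are unchanged, so $i$ is still served.

Conversely, suppose that $i$ is still served. Then $y>0$, and neither run discards $i$. By induction on the rounds, both runs have the same pool $\mathcal{L}_l$ and discard the same lightest members of $\mathcal{L}_l\setminus\{i\}$. Since $i$ is kept in each round $l\ge c$, we get $y\ge z$.

Thus $i$ is served for all $y>z$ and for no $y<z$. Every run produces a maximizer by Lemma \ref{lem:alg}, so \eqref{eq:ext} forces $z=e(c)$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{NN16}
S.~Navabi and A.~Nayyar, ``Optimal auction design for flexible consumers,'' arXiv:1607.02526, 2016.

\bibitem{NN17}
S.~Navabi and A.~Nayyar, ``Optimal mechanism design with flexible consumers and costly supply,'' arXiv:1710.09466, 2017.

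\bibitem{NN20}
S.~Navabi and A.~Nayyar, ``Optimal dynamic mechanism design with stochastic supply and flexible consumers,'' arXiv:2007.03007, 2020.

\bibitem{AH10}
V.~Abhishek and B.~Hajek, ``Revenue optimal auction for single-minded buyers,'' in \emph{Proc. 49th IEEE Conference on Decision and Control}, 2010, pp. 1842--1847. Numbering follows arXiv:1005.1059.

\bibitem{Mye81}
R.~B. Myerson, ``Optimal auction design,'' \emph{Mathematics of Operations Research}, vol.~6, no.~1, pp. 58--73, 1981.

\bibitem{LOS02}
D.~Lehmann, L.~I. O'Callaghan, and Y.~Shoham, ``Truth revelation in approximately efficient combinatorial auctions,'' \emph{Journal of the ACM}, vol.~49, no.~5, pp. 577--602, 2002.

\bibitem{Cla71}
E.~H. Clarke, ``Multipart pricing of public goods,'' \emph{Public Choice}, vol.~11, no.~1, pp. 17--33, 1971.

\bibitem{MV09}
A.~Malakhov and R.~V. Vohra, ``An optimal auction for capacity constrained bidders: a network perspective,'' \emph{Economic Theory}, vol.~39, no.~1, pp. 113--128, 2009.

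\bibitem{PV13}
M.~M. Pai and R.~Vohra, ``Optimal dynamic auctions and simple index rules,'' \emph{Mathematics of Operations Research}, vol.~38, no.~4, pp. 682--697, 2013.

\bibitem{BHM26}
D.~Bergemann, T.~Heumann, and S.~Morris, ``Information design and mechanism design: an integrated framework,'' arXiv:2601.17267, 2026.

\bibitem{AFHH13}
S.~Alaei, H.~Fu, N.~Haghpanah, and J.~Hartline, ``The simple economics of approximately optimal auctions,'' arXiv:1206.3541, 2012.

\bibitem{BR89}
J.~Bulow and J.~Roberts, ``The simple economics of optimal auctions,'' \emph{Journal of Political Economy}, vol.~97, no.~5, pp. 1060--1090, 1989.

\bibitem{CDW16}
Y.~Cai, N.~R. Devanur, and S.~M. Weinberg, ``A duality based unified approach to Bayesian mechanism design,'' in \emph{Proc. 48th ACM Symposium on Theory of Computing}, 2016, pp. 926--939.

\bibitem{BD21}
B.~Brooks and S.~Du, ``Optimal auction design with common values: an informationally robust approach,'' \emph{Econometrica}, vol.~89, no.~3, pp. 1313--1360, 2021.

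\bibitem{CLRS09}
T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein, \emph{Introduction to Algorithms}, 3rd~ed. MIT Press, 2009.

\bibitem{Gal68}
D.~Gale, ``Optimal assignments in an ordered set: an application of matroid theory,'' \emph{Journal of Combinatorial Theory}, vol.~4, no.~2, pp. 176--180, 1968.

\end{thebibliography}
\end{document}
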